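# HOW NON-UNIFORM CAN A UNIFORM SAMPLE BE IN HIGH DIMENSION?

Claude

*Autonomous unpublished manuscript*

Subject classification: Primary 60E15; Secondary 62G07, 52C22

Key words: empirical measures, data-based histograms, box partitions, high dimension

## ABSTRACT

Let $\mu_n$ be the empirical measure of $n$ independent points from the uniform distribution $\mu$ on the unit cube of $\mathbb R^d$. Let $Z^*$ be the supremum of $n\sum_B|\mu_n(B)-\mu(B)|$ over partitions into $k\le n$ axis-parallel boxes, each with ratio of shortest to longest side at least $\delta$. Chen, Davis and Rubin proved that $EZ^*\le C(d,\delta)\sqrt{nk}$. We show that, for fixed $\delta$, the constant can be made independent of $d$ if and only if $\delta=1$. For $\delta\le1/2$ the best constant has exact order $\sqrt{\log d\,\log\log d}$. For $1/2<\delta<1$ its order lies between this and $\sqrt{\log d}$. For cubical cells it is at most $1+o(1)$ as $d\to\infty$. If also $n/k\to\infty$, this improves to $\sqrt{2/\pi}+o(1)$, the value for a grid fixed in advance.

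## 1. Introduction

A histogram whose cells are chosen after seeing the data can exaggerate the fluctuations of the sample. Chen, Davis and Rubin [4] showed that, for boxes of bounded aspect ratio, the exaggeration is at most a factor depending on the dimension and the aspect ratio. We ask how far the dependence on dimension can be reduced.

Let $Q=[0,1)^d$. A box is a set $B=\prod_i[a_i(B),b_i(B))$. For $k\ge2$ and $0<\delta\le1$, let $\mathbb P(d,k,\delta)$ consist of the partitions of $Q$ into $k$ boxes in each of which the ratio of any two sides is at least $\delta$. We consider only parameters for which this class is nonempty. For a sample of size $n$ from a distribution $\mu$ on $Q$, put

$$\nu=n(\mu_n-\mu),\qquad Z(\Pi)=\sum_{B\in\Pi}|\nu(B)|,\qquad Z^*=\sup_{\Pi\in\mathbb P(d,k,\delta)}Z(\Pi).$$

For uniform $\mu$ and $k\le n$, Theorem 2 of [4] gives

$$E(Z^*)^p\le C_{p,d,\delta}(nk)^{p/2},\qquad p>0.\tag{1.1}$$

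Throughout, $d$ exceeds a sufficiently large absolute constant, and

$$L_d=\log d\,\log\log d.$$

The positive constants $c,C$ are absolute, and $C_\delta$ depends only on $\delta$. We first give the lower bounds.

**Theorem 1.** *Let $\mu$ be uniform.*

*(a) If $\delta\le1/2$ and $n\ge k\ge6^d$, then $EZ^*\ge c\min\{n,\sqrt{nkL_d}\}$.*

*(b) If $1/2<\delta<1$, $k=2^d$ and $n\ge n_0(d,\delta)$, then $EZ^*\ge c\sqrt{(1-\delta)\,nk\log d}$.*

Since $Z^*\le2n$, the next theorem shows that (a) is sharp throughout its range, up to a factor depending on $\delta$. It also covers the bounded densities of Theorem 3 in [4].

**Theorem 2.** *If $\mu$ has a density bounded by $\Lambda$, then for all $n$, $k$ and $\delta$,*
$$EZ^*\le C_\delta\sqrt{\Lambda nkL_d}.$$

The restriction $\delta<1$ in Theorem 1 is necessary. With cubical cells in high dimension, seeing a large sample gives no first-order advantage over a regular grid.

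**Theorem 3.** *If $\mu$ is uniform and $\delta=1$, then for all $n$ and $k$,*
$$\frac{EZ^*}{\sqrt{nk}}\le\min\Big\{1,\ \sqrt{2/\pi}+C\sqrt{k/n}\Big\}+C\,\frac{\log d}{\sqrt d}.$$
*When $k$ is a $d$-th power, the regular grid $\Pi$ has $EZ(\Pi)\ge\sqrt{2n(k-1)/\pi}-Ck$.*

Changing one observation changes $Z^*$ by at most 2. The bounded differences inequality [11] therefore gives

$$Ee^{s(Z^*-EZ^*)}\le e^{ns^2/2},\qquad s\in\mathbb R.\tag{1.2}$$

Consequently, for fixed $p$ and $\delta$, the least constant in (1.1) behaves as follows when $d\to\infty$.

| Aspect ratio | Order of $C_{p,d,\delta}^{\,2/p}$ |
|---|---|
| $0<\delta\le1/2$ | $\log d\,\log\log d$ |
| $1/2<\delta<1$ | between $\log d$ and $\log d\,\log\log d$ |
| $\delta=1$ | $1$ |

We do not determine the exact order in the middle row.

The covering argument of [4] produces constants at least exponential in $d$. Vapnik–Chervonenkis theory, applied to histograms by Lugosi and Nobel [9], gives $EZ^*\le C\sqrt{nkd\log k}$ without a shape condition. Bounds of order $\sqrt{nkd}$, up to logarithms, are the ones used in recent work such as [6]. A single axis-parallel cut has VC dimension of order $\log d$ [7]. On the other hand, $k=2^d$ disjoint boxes which need not fill the cube can have $kd/2$ independent thresholds [2]. Our upper bounds depend on the cells filling the cube.

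The quantity $L_d$ is known from the work of Korshunov and Kuznetsov on the shortest disjunctive normal form of a random Boolean function; see Pippenger [13]. There the subcubes may overlap. For Theorem 1 we obtain disjoint ones by Rödl's semi-random method [15], which was applied to subcubes of fixed dimension in [1]. Other borrowed ideas are credited where they are used.

## 2. Proof of Theorem 1

Refining a partition cannot decrease $Z$. If $\delta\le1/2$, bisecting a longest side of a cell preserves the shape condition. In part (a) it is therefore enough to take $\delta=1/2$ and to use at most $k$ cells. We shall merge small boxes whose discrepancies have the same sign, by means of the following result.

**Proposition 1.** *Let $m$ be sufficiently large. Put each vertex of $\{0,1\}^m$ in a set $V$ independently, with any common probability. Then $V$ can be partitioned into subcubes whose expected number is at most $17\cdot2^m/L_m$.*

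*Proof.* Write $L=L_m$. Choose $\lceil\log^2m\rceil$ disjoint blocks of coordinates, each of size $b=\lfloor m/\lceil\log^2m\rceil\rfloor$. We remove subcubes from $V$ in rounds, using a new block in each round.

The procedure will be invariant under translations of $\{0,1\}^m$. Thus at the start of a round all vertices have the same probability $p$ of being in $V$ and not yet removed. If $p\le1/L$, stop and use singletons for the remaining vertices. Otherwise let $t=2^r$ be the largest power of two not exceeding $L/(4\log(e/p))$. For large $m$ we have $\log\log m\le r\le2\log\log m$, and hence

$$p^{-t}\le e^{L/4}\le b^{r/2},\qquad r^2/\sqrt b\le1/2.\tag{2.1}$$

A *candidate* is an $r$-dimensional subcube whose free coordinates belong to the current block. Put $D=\binom brp^{t-1}$, which is at least 1 by (2.1). Activate the candidates independently with probability $\rho=1/(4tD)$. An activated candidate is *live* if all its vertices remain. Remove every live candidate which meets no other live candidate.

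The status of a vertex before this round depends only on random choices within the subcube through it spanned by the earlier blocks. Vertices which differ only in the current block therefore have independent statuses.

A given candidate meets $\binom rj2^{r-j}\binom{b-r}{r-j}$ others in exactly a $j$-dimensional face. Given that it is live, the expected number of other live candidates meeting it is thus

$$\rho\sum_{j=0}^{r-1}\binom rj2^{r-j}\binom{b-r}{r-j}p^{t-2^j}\le\rho tD\sum_{j=0}^{r-1}(r^2/b)^jp^{1-2^j}\le\frac14\sum_{j\ge0}(r^2/\sqrt b)^j\le\frac12.$$

Here we used $\binom{b-r}{r-j}\le\binom br(2r/b)^j$, the convexity bound $2^j-1\le jt/r$, and (2.1). If $p'$ is the probability of remaining after the round, it follows that

$$p-p'\ge\tfrac12\tbinom br\rho p^t=p/(8t)\ge p/(2L).$$

The procedure stops within $2L\log L+1\le\log^2m$ rounds, so there are enough blocks. The expected number of subcubes removed in the round is

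$$\frac{2^m(p-p')}t\le\frac{8\cdot2^m}L\int_{p'}^p\log(e/x)\,dx.$$

These integrals sum to at most 2, and the singletons contribute at most $2^m/L$. ∎

*Proof of Theorem 1(a).* Put $m=\lceil d/2\rceil$ and $T=kL_m/68\ge6^d$. Let $s$ be the least integer with $(2s)^d>T$, so that $s\ge4$. Divide each of the first $m$ axes into $2s$ equal parts, and each other axis into between $s$ and $2s$ equal parts. Call the resulting boxes atoms. The smallest possible number of atoms is

$$(2s)^d2^{-\lfloor d/2\rfloor}\le(4/3)^d2^{-\lfloor d/2\rfloor}T\le T.$$

Adding one part on one axis at most doubles this number. We can therefore arrange to have $A\in[T/2,T]$ atoms.

Pairing consecutive intervals on the first $m$ axes groups the atoms into copies of $\{0,1\}^m$. Each subcube of a copy is a box with all sides in $[1/(2s),1/s]$, so it satisfies the shape condition.

As in [4], replace the sample size by an independent Poisson variable $N$ of mean $n$, keeping the centering $n\mu$. This changes every $Z(\Pi)$ by at most $|N-n|$. The counts $N_a$ in the atoms are now independent Poisson variables of mean $\lambda=n/A$.

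In each copy, apply Proposition 1 to the atoms with $N_a>\lambda$, and again to the other atoms. The expected total number of cells is at most $34A/L_m\le k/2$. There is no cancellation inside a cell, so the Poissonized discrepancy of this partition is $Y=\sum_a|N_a-\lambda|$.

The second and fourth central moments of $N_a$ are $\lambda$ and $\lambda+3\lambda^2$. Hölder's inequality gives

$$EY\ge A\lambda/\sqrt{1+3\lambda}\ge\tfrac12\min\{n,\sqrt{nA}\}.$$

Both $Y$ and $N$ have variance at most $n$. By the inequalities of Markov and Chebyshev, with probability at least $3/8$ there are at most $k$ cells and $Z^*\ge EY-8\sqrt n$. Since $n,A\ge6^d/2$, the result follows. ∎

*Proof of Theorem 1(b).* Put $\eta=1-\delta$. Begin with the grid $\Pi_0$ of $2^d$ cubes, indexed by $\{0,1\}^d$. For an edge $e=\{v,v+e_i\}$, let $S_e$ be the slab of the cube $v$, of relative thickness $\eta$, which adjoins the cube $v+e_i$. Transferring $S_e$ to that neighbor, for all $e$ in a matching, gives a member of $\mathbb P(d,k,\delta)$.

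The functions $1_{S_e}-\eta1_v$ are orthogonal and have mean zero. Hence, as $n\to\infty$, the variables

$$g_e=\frac{\nu(S_e)-\eta\nu(v)}{\sqrt{\eta\delta n/k}}$$

converge jointly to independent standard normals. Let $\tau\ge\sqrt{\log d}$ be the level whose two-sided normal tail is $1/d$. Select the edges with $|g_e|>\tau$ which touch no other such edge. The expected size of this matching tends to $(k/2)(1-1/d)^{2d-2}\ge ck$.

For a selected edge, $|\nu(v\setminus S_e)|+|\nu(v)|\ge\tau\sqrt{\eta\delta n/k}$. The sum of the left sides is at most $Z^*+Z(\Pi_0)\le2Z^*$. Taking expectations proves (b). ∎

## 3. Proof of Theorem 2

A *template* is a finite family of disjoint boxes in $Q$ of total volume at least $1-d^{-2}$. It *fits* a partition if each of its boxes lies within a cell.

**Proposition 2.** *Let $\mu$ have a density bounded by $\Lambda$. Suppose every member of $\mathbb P(d,k,\delta)$ is fitted by a template in the finite set $\mathcal G$. Then*
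$$EZ^*\le\max_{g\in\mathcal G}\sum_{G\in g}E|\nu(G)|+\sqrt{2n\log|\mathcal G|}+C_\delta\sqrt{\Lambda nk\log d/d}.$$

**Proposition 3.** *There is such a set $\mathcal G$, with at most $3k$ boxes in each template, for which $\log|\mathcal G|\le C_\delta kL_d$.*

These imply Theorem 2, because $\sum_GE|\nu(G)|\le\sum_G\sqrt{n\mu(G)}\le\sqrt{3nk}$.

In both proofs we may assume $\delta\le1/2$. Put $\ell=k^{-1/d}$. Refine each partition by bisecting a longest side of any cell of volume greater than $1/k$, until none remains. The refined partition has at most $3k$ cells, satisfies the shape condition, and has all sides at most $\ell/\delta$. A template which fits it also fits the original partition.

*Proof of Proposition 2.* Let $\mathcal A$ be the class of sets which are unions of cells of some refined partition. We first show that, for $0<\eta<1$, it can be covered by at most

$$\exp\{C_\delta kd\log(d/\eta)\}\tag{3.1}$$

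brackets $A^-\subset A\subset A^+$ in which $A^+\setminus A^-$ has volume at most $\eta$.

Discard the cells of volume less than $\eta/(6k)$. The others have all sides at least $\delta\eta\ell/6$. Round their endpoints inward to multiples of $\delta\eta^2\ell/(24d)$. Each of these two operations loses volume at most $\eta/2$.

The rounded boxes come from a fixed list of at most $k\{48d/(\delta\eta)^2\}^{2d}$ boxes. Specify the at most $3k$ which occur, and which of them lie in $A$. Let $A^-$ be the union of the latter, and $A^+$ the complement of the union of the others. This proves (3.1).

Now let $Z_g$ be the supremum of $Z$ over the partitions fitted by $g$, and let $R$ be the part of $Q$ not covered by $g$. Then

$$Z_g\le\sum_{G\in g}|\nu(G)|+2\sup_{A\in\mathcal A}|\nu(A\cap R)|.$$

The bracketing inequality [16, Theorem 2.14.2] states that a class $\mathcal F$ with envelope $F$ satisfies

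$$E\sup_{f\in\mathcal F}|\nu(f)|\le C\sqrt n\int_0^{\|F\|_{L^2(\mu)}}\sqrt{1+\log N_{[\,]}(x,\mathcal F,L^2(\mu))}\,dx.$$

Take $F=1_R$, whose norm is at most $\sqrt\Lambda/d$. By (3.1), the expected supremum is at most $C_\delta\sqrt{\Lambda nk\log d/d}$. Finally, each $Z_g$ satisfies (1.2), so $E\max_gZ_g\le\max_gEZ_g+\sqrt{2n\log|\mathcal G|}$. ∎

Before proving Proposition 3 we count partitions of lattice sets. Entropy bounds by exposure in random order go back to [14], and are applied to subcube partitions in [5]. We combine them with the principle, found in [12], that random observations reduce the average pairwise mutual information.

**Proposition 4.** *Let $\Omega\subset\mathbb Z^d$ be finite, let $M\ge2$, and put $A=M\log(2dM^2)$. There are at most $\exp(CkA\log A)$ partitions of $\Omega$ into at most $k$ lattice boxes with at most $M$ points on each side.*

*Proof.* Choose such a partition uniformly at random. Let $H$ be its entropy, and let $B_x$ be the box containing $x$. Expose each point of $\Omega$ at an independent exponential time of mean 1. Let $S_t$ be the set exposed by time $t$, and put $\mathcal F_t=\sigma(S_t,(B_x)_{x\in S_t})$.

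For any set function $\varphi$, the derivative of $E\varphi(S_t)$ is $E\sum_x[\varphi(S_t\cup\{x\})-\varphi(S_t)]$. Apply this twice, starting from the entropy of $(B_x)_{x\in S}$, and integrate by parts. The derivatives decay exponentially, so

$$H=\int_0^\infty\sum_xH(B_x\mid\mathcal F_t)\,dt=\int_0^\infty t\sum_{x,y}I(B_x;B_y\mid\mathcal F_t)\,dt.\tag{3.2}$$

Given $\mathcal F_t$, draw a conditionally independent copy $(B'_x)$ of the partition. Say that two boxes *conflict* if they intersect and are unequal. The boxes $B_x,B_y$ never conflict, while $(B_x,B'_y)$ has the product of their conditional laws. A law supported on an event of reference probability $1-z$ has relative entropy at least $-\log(1-z)\ge z$. Hence $I(B_x;B_y\mid\mathcal F_t)$ is at least the probability that $B_x$ and $B'_y$ conflict.

Put $q_x=|B_x||B'_x|/|B_x\cap B'_x|$ if $B_x\ne B'_x$, and $q_x=0$ otherwise. Then $\sum_xq_x$ counts the pairs $(x,y)$ for which $B_x$ and $B'_y$ conflict. Thus

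$$\int_0^\infty E\sum_xtq_x\,dt\le H.\tag{3.3}$$

Let $s_x$ be the number of directions in which the sides of $B_x$ and $B'_x$ differ. Each such direction contributes a factor at least $M/(M-1)\ge e^{1/M}$ to $|B_x||B'_x|/|B_x\cap B'_x|^2$. Therefore

$$\frac{s_x}M\le2\log(1+tq_x)+\log^+\frac1{t|B_x|}+\log^+\frac1{t|B'_x|}.\tag{3.4}$$

Let $U_t$ be the set of points outside the exposed boxes, and write $\langle f\rangle=\int_0^\infty E\sum_{x\in U_t}f_x\,dt$. A box $B$ is unexposed at time $t$ with probability $e^{-t|B|}$. Substituting $v=t|B|$ shows that $\langle1\rangle\le k$, and that each $\log^+$ term in (3.4) has integral at most $k\int_0^1\log(1/v)\,dv=k$. By Jensen's inequality and (3.3),

$$\langle\log(1+tq)\rangle\le k\log(1+H/k).$$

At most $(dM^2)^s$ admissible boxes through $x$ differ from $B'_x$ in exactly $s$ directions. The weights $\frac12(2dM^2)^{-s}$ on these boxes therefore have total mass at most 1. Gibbs' inequality and the first identity in (3.2) give

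$$H\le\langle\log2+s\log(2dM^2)\rangle\le k\log2+2Ak\{1+\log(1+H/k)\}.$$

This implies $H/k\le CA\log A$. ∎

We shall use Proposition 4 with $M$ depending only on $\delta$. That locates each side of a cell only to a fixed relative precision, whereas a template needs precision of order $d^{-3}$. The remaining task is to supply the missing digits for all $2d$ facets with only $O(\log d)$ bits per cell.

Magnify a refined partition by $N=\lceil2K/(\delta\ell)\rceil$, where $K=\lceil(4/\delta+12)^2\rceil$. Close the cells along the upper faces of the large cube, so that they partition $[0,N]^d$. The *trace* of a cell is its intersection with $\mathbb Z^d$. The cell is *visible* if its trace is nonempty, and then $u(B)$ denotes the least point of the trace.

A visible cell which meets a unit lattice edge or square contains one of its vertices. In particular, if $x\in B$, $x-e_i\in C\ne B$, and the edge between them meets only visible cells, then $a_i(B)=b_i(C)$.

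**Proposition 5.** *Let $x\in B$ be a lattice point, and let $x-e_i\in C_i$ and $x-e_j\in C_j$ lie outside $B$, where $i\ne j$. If the unit square through these points meets only visible cells, then*
$$a_i(B)=a_i(C_j)\quad\text{or}\quad a_j(B)=a_j(C_i).\tag{3.5}$$

*Proof.* Work in the plane of the square. Put $\alpha=a_i(B)=b_i(C_i)$, $\beta=a_j(B)=b_j(C_j)$, $\alpha'=a_i(C_j)$ and $\beta'=a_j(C_i)$. If $\alpha'<\alpha$ and $\beta'<\beta$, then both $C_i$ and $C_j$ contain $(\alpha-\varepsilon,\beta-\varepsilon)$ for small $\varepsilon>0$, although they are distinct cells. So if (3.5) fails, we may assume $\alpha'>\alpha$.

Let $D$ be the cell at the fourth vertex. Then $D\ne C_j$, so $b_i(D)=\alpha'$. It follows that $D\ne C_i$, so $b_j(D)=\beta'$. The point $(\alpha,\beta-\varepsilon)$ lies in none of $B,C_i,C_j$, and hence lies in $D$, whereas $(\alpha,\beta)\in B$. Thus $\beta'=\beta$, a contradiction. ∎

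We shall also use the following observation.

(∗) If $y$ lies in a cell $C$, then points outside $C$ obtained from $y$ by changing different single coordinates lie in different cells. Indeed, a box containing two of them contains $y$.

*Proof of Proposition 3.* We describe a template in stages and count the possibilities at each stage.

**I. Traces and exceptional cells.** Specify all the traces. They have at most $\lceil3K/\delta^2\rceil$ points on a side, so Proposition 4 gives at most $\exp(C_\delta kL_d)$ possibilities.

Given $\theta\in(\mathbb Z/K\mathbb Z)^d$, call a value of the $i$-th coordinate *marked* if it is an integer congruent to $\theta_i$. A lattice point with at least $d/2$ marked coordinates is a *test point*. A cell is *exceptional* if it contains a test point within sup-distance 1 of an invisible cell.

An invisible cell has all sides less than $1/\delta$. For uniformly random $\theta$, the expected number of exceptional cells is therefore at most

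$$3k(1/\delta+3)^d\,2^dK^{-d/2}\le3k2^{-d}\le k/d.$$

Specify a $\theta$ with at most $k/d$ exceptional cells, and specify those cells. If $3k>d$, there are at most $(2K)^{3k}$ possibilities. If $3k\le d$, then (∗) shows that every cell has a side of length $N$. All cells are then visible, and we take $\theta=0$.

**II. Walls.** Form a graph on the facets of visible cells, omitting those in the boundary of $[0,N]^d$. Suppose that $B\ne C$ are not both exceptional, that $x\in B$ and $x-e_i\in C$ are lattice points, and that at least $d/2$ coordinates of $x$ other than the $i$-th are marked. Then join the lower $i$-facet of $B$ to the upper $i$-facet of $C$.

The lattice edge in question meets no invisible cell, so joined facets lie in the same hyperplane. Call the components of the graph *walls*. The graph is determined by stage I, and has at most $6dk$ vertices.

Let $h(B)$ be the number of directions in which the side of $B$ contains no marked value. If a facet $F$ of a nonexceptional cell $B$ is joined to a facet of $C$, then

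$$h(C)\le h(B)+\deg F.\tag{3.6}$$

To see this, take a lattice edge, in direction $i$, which produces the join. Consider each $l\ne i$ in which $B$ has a marked value and $C$ has none, and move the $l$-th coordinate of the edge to that value. This joins $F$ to a further facet, and these facets are distinct by (∗). There are thus at most $\deg F-1$ such directions $l$, which proves (3.6).

In a connected graph with $w$ vertices, the degrees along a shortest path sum to at most $3w$. Hence $h$ varies by at most $3w$ on a wall with $w$ facets and no exceptional cell. By averaging, there is an integer $r\in[0,d/8]$ such that at most $144k$ of these walls involve both a cell with $h\le r$ and a cell with $h>r$. Specify $r$.

Call a wall *recorded* if it involves cells of both these kinds, or involves an exceptional cell, or has more than $d/8$ facets. There are at most $144k+2k+48k$ recorded walls.

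Put $q=4d^3$. For each recorded wall, specify $\lceil qz\rceil$, where $z$ is the position of its hyperplane. The traces determine $\lceil z\rceil$, so there are at most $q^{194k}$ possibilities.

**III. The other facets.** Let $h(B)\le r$, and let $F$ be an $i$-facet of $B$ in an unrecorded wall. Let $Y$ be the layer of lattice points adjacent to the trace of $B$ across $F$. We claim that every cell meeting $Y$ has a facet joined to $F$.

Suppose that $y\in Y$ lies in none of the joined cells, of which there are at most $d/8-1$. For each of them, keep one coordinate $l\ne i$ of $y$ which excludes $y$ from it. Move every other coordinate, except the $i$-th, to a marked value in the side of $B$ whenever there is one. The new point lies in $Y$ and in none of the joined cells. Yet it has at least $3d/4$ marked coordinates other than the $i$-th, so it produces a join. This contradiction proves the claim.

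Every cell meeting $Y$ therefore has $h\le r$. Moreover, by (∗), the sides of its trace contain those of the trace of $B$ in all but at most $d/8$ directions.

Let $I$ be the set of directions in which the lower facet of $B$ lies in an unrecorded wall. For $i\in I$, let $C_i$ be the cell containing $u(B)-e_i$. For distinct $i,j\in I$, there are at least $5d/8$ directions in which $B$ has a marked value that also belongs to the sides of both $C_i$ and $C_j$. Moving $u(B)$ to these values gives a test point $x\in B$ with $x-e_i\in C_i$ and $x-e_j\in C_j$. Since $B$ is not exceptional, (3.5) holds.

Now process the visible cells with $h\le r$ in increasing order of the coordinate sum of $u(B)$, specifying the numbers $z_i=\lceil qa_i(B)\rceil$. Those with $i\notin I$ are already known. Each $C_i$ precedes $B$, so (3.5) gives conditions

$$z_i=c_{ij}\quad\text{or}\quad z_j=c_{ji}\qquad(i,j\in I,\ i\ne j)$$

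with known constants $c_{ij}$.

Each $z_i$ has $q$ possible values, and this system has at most $dq$ solutions. Indeed, when an index $j$ is added, a solution has at most one extension unless $z_i=c_{ij}$ for every earlier $i$. So each new index adds at most $q-1$ solutions. (This is an analogue of Matoušek's bound $d^{O(2^d)}$ on the number of unique-sink orientations of the cube [10].)

This stage thus has at most $(dq)^{3k}$ outcomes. It also determines the rounded positions of the upper facets of these cells, since each is in the boundary, or recorded, or joined to a lower facet just specified.

**IV. The template.** For each cell with $h=0$, form the box with sides $[\lceil qa_i\rceil/q,(\lceil qb_i\rceil-1)/q)$, and undo the magnification. A cell whose longest side was at least $\ell/2$ has all magnified sides at least $K$. It therefore has $h=0$, and loses at most a fraction $2d/q$ of its volume. The other cells have total volume at most $3\cdot2^{-d}$. The total loss is less than $d^{-2}$, so we have a fitting template. Multiplying the numbers of possibilities gives $\exp(C_\delta kL_d)$. ∎

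## 4. Proof of Theorem 3

For cubes, far fewer templates are needed.

**Proposition 6.** *There is a set of at most $\exp(Ck\log^2d/d)$ templates, each with at most $k$ boxes, such that every member of $\mathbb P(d,k,1)$ is fitted by one of them.*

For a sum of independent centered variables $Y_i$ with total variance $\sigma^2$, the $L^1$ Wasserstein distance to the centered normal law of variance $\sigma^2$ is at most $C\sum E|Y_i|^3/\sigma^2$ [8]. Hence

$$E|\nu(G)|=\sqrt{2n\mu(G)(1-\mu(G))/\pi}+O(1).$$

Also $E|\nu(G)|\le\sqrt{n\mu(G)}$. Theorem 3 follows from these estimates, the Cauchy–Schwarz inequality, and Propositions 2 and 6.

The proof of Proposition 6 starts from the idea behind Bouwkamp's code for squared rectangles: a partition into cubes can be rebuilt from the sizes of the cubes in lexicographic order. We show that in high dimension almost all these sizes can be predicted.

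*Proof of Proposition 6.* We encode a template by a message consisting of $O(kd)$ integers, padded with zeros to a fixed length. A zero has *cost* 0, and an integer $z\ne0$ has cost $\log(d|z|)$. The sum of $e^{-3\,\mathrm{cost}}$ over all messages is at most $(1+3d^{-3})^{O(kd)}$. There are therefore at most $\exp\{3X+O(k/d^2)\}$ messages of cost at most $X$. It suffices to give, for each partition, a randomized encoding of expected cost $O(k\log^2d/d)$.

Fix a partition into cubes, and put $\ell=k^{-1/d}$. No cube reaches two corners of $Q$, so $k\ge2^d$. Since $\log^+x\le x^d/d$,

$$\sum_B\log^+(\operatorname{side}(B)/\ell)\le k/d.\tag{4.1}$$

**I. A random position.** Permute and reflect the coordinates of $Q$ uniformly at random. Choose $t$ uniformly from $\{1,\dots,d\}$, magnify by $N=d^{20t}/\ell$, and translate by a uniform vector in $[0,1)^d$. Almost surely no facet has integer position. Define traces, visibility and $u(B)$ as in Section 3.

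Write $s(B)$ for the magnified side, and put $\varepsilon=d^{-12}$. Call $B$ *small* if $s(B)<d^3$. Any given length is magnified into $[\varepsilon,d^3]$ for at most one value of $t$.

For visible cubes, say that $D$ *follows* $B$ in direction $j$ if $u(D)$ is the first lattice point outside $B$ on the ray from $u(B)$ in direction $e_j$. Call such a pair *unbalanced* if $|s(D)-s(B)|\ge2$. We need four bounds on expected numbers.

1. Small cubes meeting a lattice edge number at most $2k/d$.
2. Unbalanced pairs number at most $4dk2^{-d}$.
3. Pairs following in direction 1 with $\varepsilon\le|s(D)-s(B)|<2$ number $O(k/d)$.
4. Cubes which follow no cube, but are followed in direction 1, number $O(k\log d/d)$.

For the first bound, a side lies in $[\varepsilon,d^3]$ with probability at most $1/d$. A cube of side less than $\varepsilon$ meets a lattice edge with probability at most $d\varepsilon^{d-1}\le1/d$.

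For the second and fourth bounds, we may fix the position of the partition relative to the lattice and then permute and reflect both together. In an unbalanced pair, the smaller trace is strictly shorter in every direction. The larger cube thus contains all the lattice points adjacent to the smaller across the facet in question. So the smaller cube and this facet determine the partner, and also determine the reflections in the other $d-1$ directions. This gives the bound $2dk\cdot2^{1-d}$.

For a facet $F$ of $B$, let $B^F$ be the cube, if any, whose interior contains the mirror image in $F$ of the center of $B$. Suppose $B$ is not small and follows, or is followed by, $D$ across $F$, with $|s(D)-s(B)|<2$. Then $D=B^F$. Since $B^F$ does not depend on $t$, the third bound follows from the first and the choice of $t$.

For the fourth bound we use the sensitivity argument for unions of subcubes [3]. By the first two bounds we may disregard small cubes and unbalanced pairs. The reflection vectors for which $B$ follows $B^F$ across $F$ form a subcube $T_F$ of $\{\pm1\}^d$, possibly empty. Suppose $B$ follows no cube but is followed in direction $i$. Then the reflection vector is outside all the $T_F$, and reversing its $i$-th sign puts it in $T_F$ for one of the two $i$-facets.

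Sum the probability of this event over $i$. Subcubes of codimension greater than $2\log_2d$ contribute at most $2d\cdot d^{-2}$. The others contribute at most $2\log_2d$, since a point in their union has at most that many neighbors outside it. The direction numbered 1 is uniformly distributed, so the fourth bound follows.

**II. The message.** A header gives $t$, the permutation, the reflections, and the endpoints of the large cube rounded down to multiples of $\varepsilon$. Since $N$ is then known, this costs $O(d\log d)$.

The decoder recovers the visible cubes in lexicographic order of $u(B)$, with the first coordinate least significant. For each it stores the exact trace and estimates of the $2d$ endpoints. The first lattice point $u$ of the large cube not yet covered is $u(B_1)$ for the next cube $B_1$. Let $B_2$ follow $B_1$ in direction 1, and continue in this way, stopping at $B_m$ when no cube follows or when $m=d^2$. Call $B_1,\dots,B_m$ a *run*.

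Let $w$ be the first lattice point after $u$ in direction 1 which is already covered or is outside the large cube. If $m<d^2$, the run ends just before $w$. Indeed, a cube containing the next lattice point but not following $B_m$ extends lower in some direction $j\ge2$, and has already been decoded.

*Length of the run.* The decoder can tell whether $B_1$ follows a cube. If it does, let $C$ be the one in the first such direction, and guess that $m$ is the integer nearest to $w_1-u_1$ divided by the number of lattice points on the first side of $C$. Otherwise guess $m=1$. Send 0 if the guess is right and $m\le d$, and send $m$ in all other cases.

*Gaps and differences.* For each $B$ in the run and each $j$, the *gap* is $a_j(B)-b_j(C)$, where $C$ contains $u(B)-e_j$. If $m<d^2$, there is also a final gap $a_1(D)-b_1(B_m)$, where $D$ contains $w$. When the relevant point is outside the large cube, use the boundary in place of $C$ or $D$.

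Send the gaps and the differences $s(B_{l+1})-s(B_l)$, in units of $\varepsilon$, rounded toward zero. If $m=d^2$, also send $b_1(B_m)-u_1$ in the same way.

*Provisional estimates.* In direction 1 the run, with its gaps, lies between two positions $P,P'$ for which the decoder now has estimates. Solving for $s(B_1)$ expresses each endpoint in this direction as

$$(1-l/m)P+(l/m)P'+\text{a linear combination of gaps and differences},\tag{4.2}$$

where $0\le l\le m$ and the absolute values of the coefficients in the last term sum to $O(m^2)$. The decoder substitutes its estimates in (4.2), and so also obtains estimates of the sides. For $j\ge2$, it estimates $a_j(B)$ from the stored $b_j(C)$ and the gap, and adds the estimated side to estimate $b_j(B)$.

*Corrections.* For each $B$ and $j$, send the difference between $\lceil b_j(B)\rceil$ and the ceiling of its provisional estimate. The decoder now knows the traces exactly.

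Finally, *refresh* each cube independently with probability $d^{-2}$. To do so, send a nonzero flag and the fractional parts of its endpoints to within $\varepsilon$. These values are stored for a refreshed cube, and the provisional estimates are stored for the others.

**III. The cost.** Condition on the position of the partition. Let $E_1$ be the largest expected absolute error of a stored estimate in direction 1, and let $E_2$ be the same for the other directions. The provisional estimates for a cube are independent of whether it is refreshed. The first two terms of (4.2) form a convex combination, so

$$E_1\le(1-d^{-2})\{E_1+O(d^4\varepsilon)\}+\varepsilon.$$

Thus $E_1=O(d^6\varepsilon)$, and in turn

$$E_2\le(1-d^{-2})\{E_2+O(d^6\varepsilon)\}+\varepsilon.$$

All stored and provisional estimates therefore have expected error $O(d^8\varepsilon)=O(d^{-4})$.

A correction vanishes unless the error exceeds $d^{-2}$ or the endpoint is within $d^{-2}$ of an integer. Averaged over the position, each event has probability $O(d^{-2})$. A nonzero correction costs at most $\log d$ plus the absolute error. Corrections and refreshes therefore have expected cost $O(k\log d/d)$.

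A gap is at most 1, and is nonzero only if an invisible cube meets the corresponding lattice edge. An invisible cube has side less than 1 and meets at most one such edge. Each edge serves for at most two gaps. By bounds 1 and 3, the gaps and the differences smaller than 2 in absolute value have expected cost $O(k\log d/d)$.

A larger difference, or the endpoint of a run of length $d^2$, costs at most $O(d\log d)$ plus the largest $\log^+(\operatorname{side}(B)/\ell)$ among the cubes involved. There are at most $k/d^2$ such runs. By bound 2 and (4.1), these entries also have expected cost $O(k\log d/d)$.

Sending a length $m>d$ costs at most $2m\log d/d$, and the lengths sum to at most $k$. Suppose instead that $m\le d$, that $B_1$ follows a cube, and that the run contains neither a small cube nor a member of an unbalanced pair. With $s=s(B_1)\ge d^3$, the ratio used in the guess is

$$\frac{m(s+O(d))}{s+O(1)}=m+O(1/d),$$

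so the guess is right. If $B_1$ follows no cube, the guess is wrong only when $B_1$ is counted in bound 4. The expected number of wrong guesses with $m\le d$ is therefore $O(k\log d/d)$, and each costs at most $2\log d$. The total expected cost is $O(k\log^2d/d)$, as required.

**IV. The template.** From a trace $\prod_j\{\alpha_j,\dots,\beta_j\}$ form the box $\prod_j[\alpha_j,\beta_j-1)$. Whatever the translation was, this box lies in the magnified cube before translation. Undo the magnification, permutation and reflections.

A cube of original side at least $\ell/2$ has magnified side at least $d^{20}/2$, of which at most 3 is lost. The other cubes have total volume at most $2^{-d}$. The decoded boxes thus form a template which fits the partition. ∎
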